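\documentclass{amsart}
\usepackage{mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\leC}{\leq_{\mathscr{C}_\lambda}}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}

\begin{document}

\title[A short proof of a continuity theorem]{A short proof of Abramov's continuity theorem for the $M/M/1/n$ queueing system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an $M/GI/1/n$ queue whose service time distribution is a mixture of an exponential distribution and a distribution with the same mean that lacks memory up to a uniform error $\epsilon$. Abramov's continuity theorem bounds the number of losses in a busy period stochastically from below by a sum over the $n$th generation of a Galton--Watson process. We prove this theorem by one induction on the buffer size and elementary estimates of a single Laplace transform value. Neither level crossings nor the stability theorem of Azlarov and Volodin is used. The original inequality for the offspring generating function, with coefficient $5\epsilon$, is obtained on all of $[-1,1]$. On $[0,1]$ the coefficient is reduced below $2\epsilon$, and on that interval the variants of the theorem for NBU and NWU distributions follow as well.
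\end{abstract}

\maketitle

\section{Introduction}

\subsection{The problem and the related literature}
When a service time distribution is almost exponential, one wants to know how far the behavior of a queue can be from that of its Markovian approximation. We study this question for the number $L_n$ of customers lost in a busy period of the $M/GI/1/n$ queue. The system has $n\geq0$ waiting places and Poisson input of rate $\lambda>0$. The service time distribution $B$ satisfies $B(0)=0$ and has mean $1/\mu$.

Recurrences in the buffer size for mean busy periods go back to Tomk\'o \cite{Tomko}; see also Cooper and Tilt \cite{CT}. Losses per busy period were compared for different buffer sizes by Righter \cite{Righter} and by Pek\"oz, Righter and Xia \cite{PRX}, and their mean was studied by Wolff \cite{Wolff}. Abramov \cite{A06} bounded $L_n$ by branching processes when $B$ is NBU (new better than used) or NWU (new worse than used). In \cite[Theorem 2.4]{A08} he obtained a lower bound of this kind under an approximate lack of memory instead. His proof combines a level crossing construction with a stability theorem of Azlarov and Volodin \cite{AV}. We know of no other proof. The later paper \cite{A-large} treats a different continuity problem, for loss probabilities with large $n$.

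The present paper gives a short, self-contained proof of \cite[Theorem 2.4]{A08}.

\subsection{The conditions on the service time distribution}
Let $E_\mu(x)=1-\e^{-\mu x}$. For a distribution function $H$ on $[0,\infty)$ write $\ov H=1-H$, and define the residual distribution at age $y$ by $\ov H_y(x)=\ov H(x+y)/\ov H(y)$. Only ages with $\ov H(y)>0$ are considered. Let $N(H)$ be the number of arrivals during an independent time with distribution $H$:
\[
\Pr\{N(H)=k\}=\int_0^\infty\e^{-\lambda x}\frac{(\lambda x)^k}{k!}\dd H(x),\qquad k=0,1,\ldots
\]
The relation $H_1\leC H_2$ used in \cite{A08} is equivalent to $N(H_1)\leq_{st}N(H_2)$; see Appendix A. We keep the labels of \cite{A08} for the following conditions, in which $\epsilon>0$.

\medskip
$\bullet$ \textit{Condition (A).} $B=pF+(1-p)E_\mu$, where $0<p\leq1$, the distribution $F$ on $[0,\infty)$ has mean $1/\mu$, and
\begin{equation}\label{hyp}
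|F_y(x)-F(x)|\leq\epsilon\qquad\text{for all }x,y\geq0.
\end{equation}

$\bullet$ \textit{Condition (B).} Condition (A) holds, and $F$ is NBU ($\ov F_y\leq\ov F$ for all $y$) or NWU ($\ov F_y\geq\ov F$ for all $y$).

\smallskip
$\bullet$ \textit{Condition (C).} $B$ is NBU and $\sup_{x,y}|B_y(x)-B(x)|<\epsilon$.

\smallskip
$\bullet$ \textit{Condition (D).} Some age $y^0$ satisfies $F_{y^0}\leC F_y$ for all $y$.

\smallskip
$\bullet$ \textit{Condition (E).} Some age $y^0$ satisfies $B_{y^0}\leC B_y$ for all $y$.

\subsection{Discussion of the statements}
In \cite{A08} the offspring generating function of the lower bound is specified by an inequality, so the assertion is that such a function exists. We give one explicitly, and it does not depend on $n$.

The inequality is stated there for $|z|\leq1$, although the estimate leading to it uses $z\geq0$. We prove the main theorem for all real $z\in[-1,1]$, and add an estimate in modulus for complex $z$. Its variants, in which the coefficient $5$ becomes $3$, $2$, $\frac32$ or $1$ under further assumptions, are proved here for $0\leq z\leq1$. For the last variant a restriction is necessary, since it can fail at $z=-1$.

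\subsection{Organization and method}
Section 2 proves the main theorem in two steps.

The queueing step is to let the first service of the busy period start at an arbitrary age. A bound that holds for all ages passes from $n-1$ to $n$ waiting places by conditioning on the first arrival. This replaces the construction of crossing intervals and the study of elapsed and residual service times at the crossings.

The analytic step uses the fact that the offspring distribution involves only the probability of no arrival during a residual service. Thus one transform value has to be estimated. The bounds for $F-E_\mu$ and $B_y-B$ in the uniform metric are not needed, and neither are separate computations for $p=\frac12$ or for Condition (B).

Several ingredients are borrowed. Splitting a busy period by changing the order of service is classical (see Tak\'acs \cite{Takacs}, and \cite{Tomko,CT} for finite buffers). The modified geometric offspring distribution, the mixture formula \eqref{mix} and the content of Appendix A appear in \cite{A08}. Averaging \eqref{hyp} over the age, as in \eqref{psi}, is the opening step of the argument of Azlarov and Volodin, as presented in \cite[Appendix B]{A08}. Everything we use from these sources is proved below.

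Sections 3 and 4 deduce the results under Conditions (B) and (C). Appendix A concerns the order relation, Appendix B contains the estimate needed for negative $z$, and Appendix C gives the counterexample mentioned above.

\section{Losses under Condition (A)}

All transforms are evaluated at $\lambda$, so we write
\[
\wh H=\int_0^\infty\e^{-\lambda x}\dd H(x)=1-\lambda\int_0^\infty\e^{-\lambda x}\ov H(x)\dd x .
\]
The second expression shows that $|\wh H_1-\wh H_2|\leq\sup_x|H_1(x)-H_2(x)|$. Put
\[
b=\wh B,\qquad b_y=\wh{B_y},\qquad a=\sup_y b_y .
\]
Then $0<b_y<1$ and $b=b_0\leq a$. Under Condition (A), dividing $\ov B(x+y)$ by $\ov B(y)$ gives
\begin{equation}\label{mix}
B_y=r_yF_y+(1-r_y)E_\mu,\qquad r_y=p\ov F(y)/\ov B(y)\in[0,1],
\end{equation}
where the first term is absent if $\ov F(y)=0$.

\begin{lem}\label{abs}
Under Condition (A),
\[
a-b\leq c\epsilon,\qquad\text{where}\quad c=1+\frac{(1-p)\lambda}{\lambda+\mu}<2 .
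\]
\end{lem}

\begin{proof}
Let $\Psi(x)=\mu\int_x^\infty\ov F(s)\dd s$ and $I(t)=\int_0^t\e^{-\lambda x}\ov F(x)\dd x$. Averaging \eqref{hyp} with respect to the probability density $\mu\ov F(y)$ gives
\begin{equation}\label{psi}
|\Psi(x)-\ov F(x)|\leq\epsilon .
\end{equation}
Now integrate $-(\e^{-\lambda x}\Psi)'=(\lambda+\mu)\e^{-\lambda x}\ov F+\lambda\e^{-\lambda x}(\Psi-\ov F)$ over $[0,t]$:
\begin{equation}\label{parts}
\big|1-\e^{-\lambda t}\Psi(t)-(\lambda+\mu)I(t)\big|\leq\epsilon(1-\e^{-\lambda t}).
\end{equation}
For $t\to\infty$ this says that $|\wh F-\wh{E_\mu}|\leq\epsilon\lambda/(\lambda+\mu)$. Hence both
\[
\wh{F_y}-b=(\wh{F_y}-\wh F)+(1-p)(\wh F-\wh{E_\mu})
\quad\text{and}\quad
\wh{E_\mu}-b=p(\wh{E_\mu}-\wh F)
\]
are at most $c\epsilon$. By \eqref{mix}, so is $b_y-b$.
\end{proof}

The next estimate is used only for negative $z$. It is proved in Appendix B.

\begin{lem}\label{rel}
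Under Condition (A), $a-b<5\epsilon(1-b)$.
\end{lem}

For $0\leq\alpha\leq1$ let $\kappa(\alpha)$ be a nonnegative integer random variable with
\[
\Pr\{\kappa(\alpha)>k\}=(1-\alpha)(1-b)^k,\qquad k=0,1,\ldots
\]
It is stochastically decreasing in $\alpha$, and its generating function is
\[
g_\alpha(z)=\alpha+(1-\alpha)zg^*(z),\qquad\text{where}\quad g^*(z)=\frac{b}{1-z+zb}.
\]
Since $g_b=g^*$, we have
\begin{equation}\label{diff}
g_\alpha(z)-g^*(z)=(\alpha-b)\big(1-zg^*(z)\big)=\frac{(\alpha-b)(1-z)}{1-z+zb}.
\end{equation}
For a distribution $G$ on $[0,\infty)$ put
\[
W_n(\alpha,G)=\sum_{i=1}^{Z_n}\varsigma_i .
\]
Here $(Z_n)$ is a Galton--Watson process with $Z_0=1$ and offspring generating function $g_\alpha$, and the $\varsigma_i$ are copies of $N(G)$, independent of each other and of $(Z_n)$.

\begin{lem}\label{comp}
Let $B$ be any service time distribution with $B(0)=0$.
\begin{enumerate}
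\item[(i)] If $b_y\leq\alpha$ and $G\leC B_y$ for all $y$, then $L_n\geq_{st}W_n(\alpha,G)$ for all $n$.
\item[(ii)] If $b_y\geq\alpha$ and $B_y\leC G$ for all $y$, then $L_n\leq_{st}W_n(\alpha,G)$ for all $n$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $L_n(y)$ be the number of losses in a busy period whose first service time has distribution $B_y$, the later ones having distribution $B$. Denote its law by $P_n^y$. Thus $L_n=L_n(0)$. These busy periods are almost surely finite, because $b>0$ and $n+1$ consecutive services without arrivals empty the system.

For (i), write $W_n=W_n(\alpha,G)$. We show by induction on $n$ that $L_n(y)\geq_{st}W_n$ for all $y$. If $n=0$, every arrival during the first service is lost, and the claim is $N(B_y)\geq_{st}N(G)$, which is assumed.

Let $n\geq1$. With probability $b_y$ nobody arrives during the first service, and there is no loss. Otherwise a first customer arrives during that service, at time $t$ say, and the remaining service time then has distribution $(B_y)_t=B_{y+t}$. Attach the service times to the successive services rather than to the customers. The order of service then has no effect on losses, so we may keep this customer waiting until nobody else is present. Meanwhile one waiting place is blocked, and the other customers form a busy period with $n-1$ waiting places, started at age $y+t$. When it ends, the retained customer starts an ordinary busy period with $n$ waiting places. This one is independent of the past, since the input is Poisson and its service times are new. Therefore
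\begin{equation}\label{rec}
P_n^y=b_y\delta_0+(1-b_y)\,M^y*P_n^0,\qquad
M^y=\int_0^\infty\frac{\lambda\e^{-\lambda t}\,\ov B_y(t)}{1-b_y}\,P_{n-1}^{y+t}\dd t,
\end{equation}
where $\delta_0$ is the unit mass at $0$ and $*$ denotes convolution.

Iterating \eqref{rec} with $y=0$ gives $P_n^0=\sum_{k\geq0}b(1-b)^k(M^0)^{*k}$, since the remainder after $k$ steps has mass $(1-b)^k$. Substituting this into \eqref{rec} shows that $L_n(y)$ is distributed as a sum of $\kappa(b_y)$ terms, the first with law $M^y$ and the others with law $M^0$. The terms and their number are mutually independent.

Each $M^y$ is a mixture of the laws $P_{n-1}^{y+t}$, so by the induction hypothesis each term stochastically dominates $W_{n-1}$. Also $\kappa(b_y)\geq_{st}\kappa(\alpha)$. Hence $L_n(y)$ dominates a sum of $\kappa(\alpha)$ independent copies of $W_{n-1}$. By the branching property this sum has the law of $W_n$, which proves (i). Reversing the inequalities proves (ii).
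\end{proof}

We can now prove Theorem 2.4 of \cite{A08}, including its extension in \cite[Remark 2.5]{A08} to the case where Condition (D) fails.

\begin{thm}\label{main}
Assume Condition (A). Let $G\leC E_\mu$ and $G\leC F_y$ for all $y$; under Condition (D) the latter requirement is just $G\leC F_{y^0}$. Then for every $n\geq0$
\[
L_n\geq_{st}\sum_{i=1}^{Z_n}\varsigma_i ,
\]
where $(Z_n)$ is a Galton--Watson process with $Z_0=1$ and offspring generating function $g=g_a$, and the $\varsigma_i$ are independent copies of $N(G)$, independent of $(Z_n)$. With $b=p\wh F+(1-p)\mu/(\mu+\lambda)$,
\begin{equation}\label{five}
g(z)<\frac{b}{1-z+zb}+5\epsilon\cdot\frac{1-z+2zb}{1-z+zb},\qquad -1\leq z\leq1 .
\end{equation}
Moreover, for complex $|z|\leq1$ and the constant $c<2$ of Lemma \ref{abs},
\begin{equation}\label{disc}
|g(z)-g^*(z)|\leq c\epsilon\,|1-zg^*(z)| .
\end{equation}
\end{thm}

\begin{proof}
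By \eqref{mix}, $G\leC B_y$ for all $y$. So Lemma \ref{comp}(i) with $\alpha=a$ gives the stochastic inequality. Lemma \ref{abs} and \eqref{diff} give \eqref{disc}. By \eqref{diff} again, \eqref{five} is equivalent to
\[
(a-b)(1-z)<5\epsilon(1-z+2zb).
\]
Both sides are affine in $z$. The inequality is obvious at $z=1$, holds at $z=0$ by Lemma \ref{abs}, and holds at $z=-1$ by Lemma \ref{rel}.
\end{proof}

\section{Losses under Condition (B)}

In \cite{A08} the coefficient $5$ is lowered to $2$ when $p=\frac12$ (Corollary 2.9), to $3$ under Condition (B) (Theorem 3.4), and to $\frac32$ when both hold (Corollary 3.6). For $0\leq z\leq1$ all three results are contained in the following one, which does not need the NBU or NWU property.

\begin{cor}
Under the assumptions of Theorem \ref{main}, and for $0\leq z\leq1$, inequality \eqref{five} holds with $5$ replaced by any $C>c$. In particular one may take $C=2$ for every $p$, and $C=\frac32$ for $p\geq\frac12$.
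\end{cor}

\begin{proof}
Here $0\leq zg^*(z)\leq1$, so \eqref{disc} gives $g(z)-g^*(z)\leq c\epsilon<C\epsilon(1+zg^*(z))$. The factor $1+zg^*(z)$ is the last fraction in \eqref{five}.
\end{proof}

\section{Losses under Condition (C)}

Lemma \ref{comp} also gives the two-sided bound of \cite[Theorem 4.2]{A08}, with the generating function estimated on $[0,1]$. The upper bound is originally from \cite[Theorem 3.1]{A06}.

\begin{thm}\label{two}
Under Conditions (C) and (E), for every $n\geq0$,
\[
W_n(a,B_{y^0})\leq_{st}L_n\leq_{st}W_n(b,B).
\]
The offspring generating function on the right is $g^*$, and the one on the left satisfies
\begin{equation}\label{one}
g_a(z)<g^*(z)+\epsilon\big(1+zg^*(z)\big)
\end{equation}
for $0\leq z\leq1$. The upper bound requires only that $B$ be NBU.
\end{thm}

\begin{proof}
The lower bound is Lemma \ref{comp}(i). Since $a-b\leq\sup_{x,y}|B_y(x)-B(x)|<\epsilon$, inequality \eqref{one} follows from \eqref{diff}. If $B$ is NBU, then $B_y\geq B$ pointwise. Hence $b_y\geq b$ and $B_y\leC B$, and Lemma \ref{comp}(ii) applies.
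\end{proof}

\section*{Appendix A: The relation $\mathscr{C}_\lambda$}

By the definition in \cite{A08}, $H_1\leC H_2$ means that
\[
\int_0^\infty\e^{-\lambda x}x^kH_1(x)\dd x\geq\int_0^\infty\e^{-\lambda x}x^kH_2(x)\dd x,\qquad k=0,1,\ldots
\]
The relation is transitive, and a lower bound for two distributions is a lower bound for their mixtures. The event $\{N(H)\leq k\}$ occurs when the time with distribution $H$ ends before the $(k+1)$st arrival. Thus
\[
\Pr\{N(H)\leq k\}=\frac{\lambda^{k+1}}{k!}\int_0^\infty\e^{-\lambda x}x^kH(x)\dd x ,
\]
and $H_1\leC H_2$ if and only if $N(H_1)\leq_{st}N(H_2)$.

\section*{Appendix B: The proof of Lemma \ref{rel}}

Let $S(t)=\e^{-\lambda t}\ov F(t)$, so that $I(t)=\int_0^tS(x)\dd x$, and put
\[
u_y=\int_0^\infty\e^{-\lambda x}\ov F_y(x)\dd x,\qquad m=\inf_yu_y,\qquad
v=\frac{1-b}{\lambda}=pu_0+\frac{1-p}{\lambda+\mu}.
\]
By \eqref{mix}, $(1-a)/\lambda\geq\min\{m,1/(\lambda+\mu)\}$. It therefore suffices to show that both numbers in the minimum exceed $(1-5\epsilon)v$. For the second, \eqref{parts} with $t\to\infty$ gives $u_0\leq(1+\epsilon)/(\lambda+\mu)$, so that $1/(\lambda+\mu)\geq v/(1+\epsilon)>(1-5\epsilon)v$.

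For the first, we claim that for all $t\geq0$
\begin{align}
m&\geq I(t)-\epsilon t+(S(t)-\epsilon)m,\tag{B.1}\\
v&\leq I(t)+(S(t)+\epsilon)v.\tag{B.2}
\end{align}
To get (B.1), split the integral $u_y$ at $t$, note that the part beyond $t$ is at least $\e^{-\lambda t}\ov F_y(t)m$, and use $\ov F_y\geq\ov F-\epsilon$. Inequality (B.2) holds with $u_0$ in place of $v$, because $S(t+x)\leq(S(t)+\epsilon)S(x)$ by \eqref{hyp}. It holds with $1/(\lambda+\mu)$ in place of $v$ by \eqref{psi} and \eqref{parts}. Hence it holds for their convex combination $v$.

By (B.2), $(\e^{t/v}I(t))'\geq(1-\epsilon)\e^{t/v}$ almost everywhere. Integrating over $[0,v]$ shows that $w=I(v)/v$ is at least $(1-\epsilon)(1-\e^{-1})$, whence $w+2\epsilon>1-\e^{-1}>\frac35$. Now take $t=v$. Then (B.2) reads $S(v)\geq1-\epsilon-w$, and (B.1) gives $(w+2\epsilon)m\geq(w-\epsilon)v$. Consequently
\[
\frac mv\geq1-\frac{3\epsilon}{w+2\epsilon}>1-5\epsilon ,
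\]
and the lemma is proved.

\section*{Appendix C: The range of $z$ under Condition (C)}

This appendix is not used in the proofs above. It shows that no choice of the offspring distribution makes Theorem \ref{two} true in general with $z=-1$ allowed in \eqref{one}.

Let $B$ have failure rate $1$ on $[0,2)$ and $2$ on $[2,\infty)$. Its mean is $1-\e^{-2}/2>0.9$, and
\[
\e^{-2x}=\ov B_2(x)\leq\ov B_y(x)\leq\ov B(x)\leq\e^{-x}.
\]
Since $\e^{-x}-\e^{-2x}\leq\frac14$, Conditions (C) and (E) hold with $\epsilon=0.3$ and $y^0=2$. As $\lambda\to0$, we have $b\to1$ and $(1-b)/\lambda$ tends to the mean. Also $\int\e^{1.8x}\dd B(x)$ is finite. So we can fix $\lambda$ small enough that
\[
0.7\,\frac{1-b}{2-b}>0.6\lambda\qquad\text{and}\qquad
\sigma:=\frac{1.8}{\lambda}\geq\int_0^\infty\e^{1.8x}\dd B(x).
\]

Suppose that an offspring generating function $h$ satisfies \eqref{one} at $z=-1$. Then
\[
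1-h(0)\geq\frac{1-h(-1)}2>(1-\epsilon)\frac{1-g^*(-1)}2=0.7\,\frac{1-b}{2-b}>0.6\lambda .
\]
Following one line of descent shows that the corresponding sum of copies of $N(B_2)$ over the $n$th generation is positive with probability at least $(0.6\lambda)^n\lambda/(\lambda+2)$.

On the other hand, let $\nu_1,\nu_2,\ldots$ count the arrivals during successive services. They are independent copies of $N(B)$, and a loss in the busy period requires $R_k=\sum_{i\leq k}(\nu_i-1)\geq n$ for some $k$. We have $\sigma>1$ and $\mathrm{E}\sigma^{\nu_1}=\int\e^{(1.8-\lambda)x}\dd B(x)\leq\sigma$. So $\sigma^{R_k}$ is a nonnegative supermartingale starting from $1$, and the maximal inequality gives $\Pr\{L_n>0\}\leq\sigma^{-n}=(5\lambda/9)^n$. Since $\frac59<0.6$, the stochastic lower bound fails for all large $n$, whichever $h$ is chosen.

\end{document}
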